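# The Size of an Optimal Behaviour Basis for the Option Keyboard

Claude

*Autonomous unpublished manuscript*

## Abstract

The option keyboard solves new reinforcement learning tasks by combining the successor features of a fixed set of base policies. We determine how many base policies it needs, in the worst case, to solve every task whose reward is linear in $d$ features. With $S$ states and $A\ge4$ actions, the answer for exact optimality is $\Theta(SA)$. The previous guarantee was the size of a convex coverage set, which we show can be exponential in $S$ with only two features. For $\varepsilon$-optimality with fixed $d$ and $A\ge d+2$, the answer is $\Theta(\varepsilon^{-(d-1)})$ if every state must be served and $\Theta(\varepsilon^{-(d-1)/2})$ if only the initial distribution matters. The number of actions has a sharp threshold: one base policy suffices for almost all features when $A\le d+1$, while our lower bounds hold on open sets of features once $A=d+2$. Finally, although a small exact basis of deterministic policies always exists, finding one is NP-hard with two features and four actions.

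## 1 Introduction

A reinforcement learning agent that faces many tasks in one environment cannot afford to solve each from the beginning. It would rather learn a library of behaviours once and recombine them as tasks arrive. Every behaviour in the library must be trained and evaluated, so the value of this approach depends on how large the library has to be.

Successor features and generalised policy improvement (GPI) provide a standard way to recombine policies when rewards are linear in known features (Barreto et al., 2017). The *option keyboard* extends GPI by letting the agent change the feature weights from state to state (Barreto et al., 2019). It can therefore produce many more behaviours from the same library.

How much this freedom saves has remained unclear. Machado et al. (2023) ask for a theory of the number of basis options a keyboard needs, giving state coverage as an example objective. Alegre et al. (2025) formalise the objective of optimality on all linear tasks, and call a library that attains it an *optimal behaviour basis*. They construct one that is no larger than a convex coverage set, which holds an optimal policy for every task, and they observe much smaller bases in experiments. We know of no polynomial upper bound on the size of such a basis, and of no lower bound that allows arbitrary base policies. Our contributions are the following.

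1. *Exact bases:* The worst-case size is $\Theta(SA)$. For generic features it jumps from $1$ to $\Omega(S)$ as $A$ passes from $d+1$ to $d+2$. If a base behaviour may remember its first state and action, one behaviour always suffices.

2. *Approximate bases:* We prove matching bounds for $\varepsilon$-optimality, both at every state and from the initial distribution. In the worst case, no choice of stationary base policies and no keyboard improves on running GPI over a uniform grid of tasks, when every state must be served. With enough actions, the bounds match up to a universal constant factor in $\varepsilon$, simultaneously for all $d$.

3. *Separation and hardness:* For exact optimality the keyboard can need exponentially fewer policies than GPI. However, constructing an exact basis of deterministic policies is NP-hard.

All proofs are in the appendices.

## 2 Preliminaries

We consider a finite Markov decision process (MDP) with $S$ states, actions $1,\dots,A$, discount $\gamma\in(0,1)$, initial distribution $\mu$, and features $\phi(s,a)\in\mathbb R^d$, where $d\ge2$. A *task* is a Euclidean unit vector $w$, with reward $\phi(s,a)\cdot w$. Policies are stationary and possibly stochastic unless stated otherwise. The *successor features* of a policy $\pi$ are
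$$\psi^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\ \Big|\ s_0=s,\ a_0=a\Big].$$
We write $\psi^\pi(s)$ for the average over $a\sim\pi(s)$, and $\psi^\pi(\mu)$ for the further average over $s\sim\mu$. Then $Q^\pi_w(s,a)=\psi^\pi(s,a)\cdot w$ and $V^\pi_w(s)=\psi^\pi(s)\cdot w$. Optimal values are denoted by $Q_w^*$ and $V_w^*$. We normalise so that $\|\phi(s,a)\|\le1-\gamma$, which places all successor features in the unit ball.

Let $\Pi$ be a finite nonempty set of *base policies*. A *chord* is a unit vector $z\in\mathbb R^d$. At state $s$, it plays the action
$$\operatorname{key}_\Pi(s,z)=\min\ \operatorname*{arg\,max}_{a}\ \max_{\pi\in\Pi}\ \psi^\pi(s,a)\cdot z,$$
so ties go to the lowest-numbered action. A *keyboard policy* has the form $s\mapsto\operatorname{key}_\Pi(s,\omega(s))$, where $\omega$ is any map from states to chords.

GPI for task $w$ is the case $\omega\equiv w$. The GPI theorem (Barreto et al., 2017, Theorem 1, with exact values) implies that its value at each state $s$ is at least $\max_{\pi\in\Pi}V_w^\pi(s)$. In particular, GPI is optimal from $\mu$ whenever $\Pi$ is a *convex coverage set*, meaning that $\Pi$ contains, for each task, a policy that is optimal from $\mu$.

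**Definition 1.** A set $\Pi$ is a *uniform $\varepsilon$-basis* if, for every task $w$, some keyboard policy $\pi$ satisfies $V^\pi_w(s)\ge V^*_w(s)-\varepsilon$ at all states $s$. It is an *$\varepsilon$-basis from $\mu$* if this is required only on average over $s\sim\mu$. The smallest sizes of such sets are $N_\varepsilon^{\rm all}$ and $N_\varepsilon^\mu$.

Clearly $N^\mu_\varepsilon\le N^{\rm all}_\varepsilon$. An optimal behaviour basis is the case $\varepsilon=0$.

Our upper bounds on these quantities use deterministic base policies. Our lower bounds allow stochastic base policies that need not be optimal for any task, and they use only tasks with nonnegative weights. We call a lower bound *stable* if it also holds for all sufficiently small perturbations of the features.

## 3 Exact Behaviour Bases

In this section we determine the size of an optimal behaviour basis. Call an action *playable* at a state if some chord plays it there. Keyboard policies are exactly the deterministic policies that use playable actions. A basis therefore needs to make the right actions playable, and it need not store the right values.

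### 3.1 Small Bases

A chord that plays an action for one task can be reused for every other task that needs the same action. This gives a bound that does not depend on the number of optimal policies.

**Theorem 1.** *Every MDP satisfies $N_0^{\rm all}\le SA$. Each base policy can be taken to be deterministic and optimal for some task.*

With few actions, far less is typically needed.

**Theorem 2.** *Let $A\le d+1$ and fix the dynamics. For Lebesgue-almost every feature map, any single deterministic policy makes every action playable at every state. In particular, $N_0^{\rm all}=1$.*

### 3.2 A Matching Lower Bound

Once $A=d+2$, the successor features of $d+1$ actions can enclose those of the remaining action. That action is then unplayable until some base policy moves its successor features out of the enclosure. We call such a state a *lock*.

**Lemma 1.** *Fix $\varepsilon\ge0$, a task $w$, a state $\ell$ and an action $a$. Suppose that:*

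*(i) $T$ is a polytope, each of whose vertices equals $\psi^\pi(\ell,b)$ for some action $b\neq a$ and all policies $\pi$;*

*(ii) every deterministic policy that avoids $a$ at $\ell$ is more than $\varepsilon$-suboptimal for $w$ at $\ell$ (respectively, from $\mu$).*

*Let $C$ be a compact subset of the interior of $T$. Then every uniform $\varepsilon$-basis (respectively, $\varepsilon$-basis from $\mu$) contains a policy $\pi$ with $\psi^\pi(\ell,a)\notin C$. The same holds for the bases of any sufficiently close feature map, with $\psi^\pi$ in the conclusion still computed from the original features.*

We connect many locks to one shared state and let each demand a different behaviour there. No base policy can then meet two of the demands.

**Theorem 3.** *For all $S\ge4$, $A\ge d+2$ and $\gamma\in(0,1)$, there is a deterministic MDP with*
$$N_0^\mu\ \ge\ \Big\lfloor\frac{S-1}{3}\Big\rfloor\Big\lfloor\frac{A-d}{2}\Big\rfloor .$$
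*This bound is stable.*

**Corollary 1.** *For all $d\ge2$, $S\ge4$ and $A\ge4$, the worst-case values of $N_0^\mu$ and $N_0^{\rm all}$ lie between $SA/30$ and $SA$.*

Stability shows that Theorem 2 cannot be extended to even one more action. When $A\le d+1$, the worst case in Corollary 1 is attained on a null set of features.

### 3.3 Base Behaviours with Memory

The lower bound relies on base policies being stationary, as they are in the standard formulation. A stationary policy cannot tell which lock it came from. This is the only obstacle.

**Theorem 4.** *In every MDP there is one policy, depending only on the current state and on the first state–action pair of its trajectory, whose successor features give an optimal keyboard policy for every task.*

Our lower bounds thus count the stationary behaviours that must be available. They are not bounds on the memory of an arbitrary agent.

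## 4 Approximate Behaviour Bases

In large environments we want bounds that do not depend on $S$, and we accept a small loss in value. In this section $0<\varepsilon\le1/2$ and $c>0$ is a universal constant. For $A\ge d+2$, set
$$\kappa=1\ \text{ if }A\ge5^d,\qquad \kappa=d^{3/2}\ \text{ otherwise.}$$

### 4.1 Optimality at Every State

**Theorem 5.** *Every MDP satisfies $N^{\rm all}_\varepsilon\le(20/\varepsilon)^{d-1}$, and GPI attains this bound. Conversely, for all $A\ge d+2$ and $\gamma\in(0,1)$, there is an MDP with the stable lower bound*
$$N^{\rm all}_\varepsilon\ \ge\ \Big(\frac{c\,\gamma^3}{\kappa\,\varepsilon}\Big)^{d-1}.$$

The upper bound is the covering argument of Barreto et al. (2017), and the lower bound is new. It cannot come from one shared state, because about $\varepsilon^{-(d-1)/2}$ policies approximate the successor features of any single state. The full exponent must come from conflicts between states.

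We give each task a binary label and its own start state. From there, the agent moves at random to a *test* that asks for one level of the label and reveals only the more significant levels. Errors on significant bits are expensive, so their tests need little probability, and all levels can be tested with bounded total probability. Tests are shared between tasks. A stationary policy therefore acts as a single decoder, and it can be nearly correct on only $2^{O(d)}$ labels.

### 4.2 Optimality from the Initial Distribution

If only the initial distribution matters, the exponent is halved.

**Theorem 6.** *Every MDP satisfies $N^\mu_\varepsilon\le(1296/\varepsilon)^{(d-1)/2}$, and GPI attains this bound. Conversely, for all $A\ge d+2$ and $1-\frac1{d\log_2(1/\varepsilon)}\le\gamma<1$, there is an MDP with a single start state and the stable lower bound*
$$N^\mu_\varepsilon\ \ge\ \Big(\frac{c}{\kappa\,\varepsilon}\Big)^{(d-1)/2}.$$

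GPI produces keyboard policies, so Theorems 5 and 6 also determine the worst-case size of a policy library for GPI.

## 5 Constructing a Basis

We now return to exact optimality. Here the keyboard has a large advantage over both GPI and convex coverage sets.

**Theorem 7.** *For each $n\ge1$ there is an MDP with $2n+4$ states, two actions and two features in which GPI needs more than $2^{n-1}$ base policies to be optimal from the start state for all tasks. Every convex coverage set of this MDP also has more than $2^{n-1}$ policies.*

Theorem 1 is therefore an exponential improvement on the coverage-set guarantee. The same MDP can hide an exponentially large search inside a one-parameter family of tasks, which makes the small basis hard to find.

**Theorem 8.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm takes an MDP with rational entries and outputs a $0$-basis from $\mu$ consisting of deterministic policies. This holds even when $d=2$, $A=4$ and $\gamma=1/2$.*

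The algorithm in Theorem 8 is given the whole model, and it is not asked to minimise the size of the basis.

## 6 Related Work

The closest work is that of Alegre et al. (2025), whose basis is guaranteed to be no larger than a convex coverage set. Alegre et al. (2022) build coverage sets with successor features. Zahavy et al. (2021) choose policies for the worst-case reward, and Nemecek and Parr (2021) use value bounds to decide when a policy cache should grow. Alver and Precup (2022) obtain small bases under independence assumptions on the features. Our upper bounds need no structural assumptions, and we match them for arbitrary stationary base policies.

Nangue Tasse et al. (2020) label goals with bit strings and assign one base task to each bit, with rewards that differ only on absorbing states. Appendix C uses bit labels and absorbing goals to prove a lower bound. Terrés-Caballero and van Hoof (2026) give stochastic MDPs with a different optimal action for every set of goals, which requires exponentially many actions. Preiss and Sukhatme (2021) study the number of controllers needed to cover families of linear-quadratic problems.

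The upper bound in Theorem 6 uses the convex approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975). Etessami et al. (2008) show that Pareto curves of two-objective MDPs can have superpolynomially many vertices. The chain behind Theorems 7 and 8 implements the iterated tent map familiar from depth separations for neural networks (Telgarsky, 2016). Its pairing of choice states with averaging states resembles the construction of Melekopoglou and Condon (1994).

## 7 Conclusion

We have determined the worst-case number of base policies that the option keyboard needs for linear tasks. For exact optimality it can be exponentially more economical than GPI, although a basis is hard to construct. For approximate optimality with at least $d+2$ actions, the two have the same worst-case rates.

Several refinements remain open. With few actions, our approximate bounds differ by a factor of $d^{3/2}$ in $\varepsilon$. The lower bound of Theorem 6 needs an effective horizon of $d\log_2(1/\varepsilon)$. We also do not address the state-coverage objective of Machado et al. (2023). Theorem 4 suggests that learning base behaviours with a little memory is worth studying.

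## Broader Impact

These results are theoretical. They show that a skill library can leave a useful action unreachable however well the higher-level controller is trained, which is worth checking before such a library is deployed.

---

**Conventions for the appendices.** The standard basis of $\mathbb R^d$ is $e_0,\dots,e_{d-1}$. An action *pays* $y$ if its feature vector is $y$, and unspecified features are zero. The *sink* is an absorbing state with zero features. If we describe fewer than $A$ actions at a state, the rest are copies of the first one described. When $\varepsilon=0$ we ignore the normalisation of $\phi$, since rescaling changes neither optimal nor playable actions.

## A Proofs for Small Bases

Let $a^*(s,w)$ be the lowest-numbered optimal action at $s$ for task $w$. Call $(s,a)$ *needed* if $a=a^*(s,w)$ for some $w$. For each needed pair, fix such a task $w_{s,a}$ and a deterministic policy $\pi_{s,a}$ that is optimal for it at all states. If every needed pair is playable, then for each $w$ the optimal policy $a^*(\cdot,w)$ is a keyboard policy.

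**Proof of Theorem 1.** Let $\Pi$ consist of the policies $\pi_{s,a}$. Fix a needed pair $(s,a)$ and use the chord $z=w_{s,a}$ at $s$. Action $a$ scores $Q_z^*(s,a)$, and every action $b$ scores at most $Q^*_z(s,b)$. We have $Q^*_z(s,b)\le Q^*_z(s,a)$, with strict inequality when $b<a$. Hence $z$ plays $a$. ∎

**Proof of Theorem 4.** Let $\bar\pi$ follow $\pi_{s,a}$ when its trajectory begins with a needed pair $(s,a)$, and any fixed policy otherwise. Then $\psi^{\bar\pi}(s,a)=\psi^{\pi_{s,a}}(s,a)$ for needed pairs. Under the chord $z=w_{s,a}$, action $a$ again scores $Q_z^*(s,a)$ and every action $b$ scores at most $Q_z^*(s,b)$. The previous argument applies. ∎

**Proof of Theorem 2.** Fix a deterministic policy $\pi$ with state–action transition matrix $P^\pi$. The map $\phi\mapsto\psi^\pi=(I-\gamma P^\pi)^{-1}\phi$ is linear and invertible. Since $A\le d+1$, for almost every $\phi$ the points $\psi^\pi(s,1),\dots,\psi^\pi(s,A)$ are affinely independent at every state $s$. Each is then the unique maximiser among them of some nonzero linear functional, so each action is playable. There are finitely many deterministic policies, so the union of the exceptional sets is null. ∎

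## B Proofs for the Exact Lower Bound

**Proof of Lemma 1.** By compactness, there is $r>0$ such that $T$ contains the ball of radius $r$ around each point of $C$. Thus, for all $y\in C$ and all chords $z$, some vertex $v$ of $T$ has $v\cdot z\ge y\cdot z+r$. If $\psi^\pi(\ell,a)\in C$ for every $\pi\in\Pi$, then $a$ is not playable at $\ell$. By (ii), $\Pi$ is not a basis.

Changing each feature vector by at most $\delta$ changes all successor features and values by at most $\delta/(1-\gamma)$. For small $\delta$, independently of $\Pi$, the margin above stays positive and the finitely many strict inequalities in (ii) still hold. ∎

**Proof of Theorem 3.** Let $m=\lfloor(S-1)/3\rfloor$ and $K=\lfloor(A-d)/2\rfloor$.

*Polytopes.* In the span of $e_0,e_1$, take a convex polygon with $K+2$ vertices and the origin in its interior, such that $K$ of its edges have outer normals with positive $e_0$-coordinate. Adding the vertices $e_2,\dots,e_{d-1}$ gives a full-dimensional polytope with $K+d$ vertices. An edge on the line $y\cdot\nu=1$ extends to a facet with normal $(\nu,1,\dots,1)$.

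Shrinking the $e_0$-axis brings these $K$ normals arbitrarily close to $e_0$ in direction. A rotation then places them in the open positive orthant. Take $m$ copies $T_1,\dots,T_m$ under small generic rotations. Their $mK$ distinguished facets have distinct, positive unit normals $w_{jk}$.

Choose a point $c_{jk}$ in the relative interior of each distinguished facet. Enlarge the polytopes so that every point within distance $2$ of $c_{jk}$ strictly satisfies all the other facet inequalities of $T_j$. Choose $\eta\in(0,1/2)$ so small that the caps
$$U_{jk}=\{y:\|y\|\le1,\ y\cdot w_{jk}>1-2\eta\}$$
are pairwise disjoint.

*The MDP.* A *menu* is a chain of $m$ states. Each has $K$ exit actions and, except for the last, an action that moves along the chain. An exit *worth* $y$ at position $i\in\{0,\dots,m-1\}$ pays $\gamma^{-i}y$, so it contributes $y$ to the successor features at the head of the menu. Besides the sink, the MDP has three parts.

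- A menu with head $x$ has one exit worth $w_{jk}$ for each $(j,k)$. These exits lead to the sink.
- There are locks $\ell_1,\dots,\ell_m$. The first $A-K\ge K+d$ actions at $\ell_j$ pay the vertices of $T_j$, with repetition if necessary, and lead to the sink. The last $K$ actions $a_{jk}$ pay $c_{jk}-\gamma(1-\eta)w_{jk}$ and lead to $x$.
- A menu headed by the start state has, for each $(j,k)$, an exit worth $Rw_{jk}$ that leads to $\ell_j$.

This uses $3m+1\le S$ states. Any remaining states are extra sinks.

*Counting.* For every policy, $\psi^\pi(x)$ is a convex combination of the vectors $w_{jk}$, and
$$\psi^\pi(\ell_j,a_{jk})=c_{jk}+\gamma\big(\psi^\pi(x)-(1-\eta)w_{jk}\big).$$
This point is within distance $2$ of $c_{jk}$, so it strictly satisfies every other facet inequality of $T_j$. For task $w_{jk}$, action $a_{jk}$ therefore has optimal value $c_{jk}\cdot w_{jk}+\gamma\eta$ at $\ell_j$, while every other action has value at most $c_{jk}\cdot w_{jk}$.

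Values at the locks do not depend on $R$, and the unit vectors $w_{jk}$ are distinct. So for large $R$, every deterministic policy that is optimal for $w_{jk}$ from the start state goes to $\ell_j$ and takes $a_{jk}$. The compact set
$$C_{jk}=\{c_{jk}+\gamma(y-(1-\eta)w_{jk}):\|y\|\le1,\ y\notin U_{jk}\}$$
lies in the interior of $T_j$. By Lemma 1, every basis contains a policy with $\psi^\pi(x)\in U_{jk}$. The caps are disjoint, so at least $mK$ policies are needed. Stability also follows from Lemma 1. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1. For the lower bound, take the construction above in dimension two and pad its features with zeros. A chord with nonzero planar part plays the same action as that part. Any other chord ties all actions and plays action $1$, which is not one of the $a_{jk}$. So each cap still needs its own base policy. Finally, $\lfloor(S-1)/3\rfloor\ge S/6$ and $\lfloor(A-2)/2\rfloor\ge A/5$. ∎

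## C Proofs for Approximate Bases

### C.1 Upper Bounds

For $\delta\le1$, the unit sphere in $\mathbb R^d$ has a $\delta$-net of size at most $2d(1+2/\delta)^{d-1}$. To see this, take a maximal $\delta$-separated set. The balls of radius $\delta/2$ around its points are disjoint and lie in the shell with radii $1\pm\delta/2$, and comparing volumes gives the bound.

**Upper bound in Theorem 5.** Take an $\varepsilon/2$-net and one optimal policy for each of its points. If $\pi$ is optimal for $w'$ and $\|w-w'\|\le\varepsilon/2$, then at every state
$$V^*_w\le V^*_{w'}+\varepsilon/2=V^\pi_{w'}+\varepsilon/2\le V^\pi_w+\varepsilon.$$
The GPI theorem gives the guarantee. The size is at most $2d(5/\varepsilon)^{d-1}\le(20/\varepsilon)^{d-1}$. ∎

**Upper bound in Theorem 6.** Let $\Psi$ be the convex hull of the points $\psi^\pi(\mu)$ over deterministic $\pi$. Take a $2\sqrt\varepsilon$-net of the sphere of radius $2$, and project each net point onto $\Psi$. By Carathéodory's theorem, each projection is a convex combination of the successor features of at most $d+1$ deterministic policies. Let $\Pi$ contain all these policies. Then
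$$|\Pi|\le2d(d+1)(3/\sqrt\varepsilon)^{d-1}\le(36/\sqrt\varepsilon)^{d-1}.$$

Given $w$, let $q$ maximise $q\cdot w$ over $\Psi$. Choose $t\ge1$ so that $y=q+tw$ has norm $2$. Let $y'$ be a net point within $2\sqrt\varepsilon$ of $y$, and let $p$ be its projection. Since $(y'-p)\cdot(q-p)\le0$,
$$w\cdot(q-p)\le(y-q)\cdot(q-p)\le(y-y')\cdot(q-p)-\|q-p\|^2\le\varepsilon .$$
Hence one of the policies representing $p$ is $\varepsilon$-optimal from $\mu$. The GPI theorem completes the proof. ∎

### C.2 Labels and Tests

Put $k=d-1$ and fix an integer $h\ge1$. We use a *wide* construction if $A\ge5^d$ and a *narrow* one otherwise. Set $(\kappa_1,\kappa_2)=(1,1)$ in the wide case and $(\kappa_1,\kappa_2)=(\sqrt k,k)$ in the narrow case, so that $\kappa_1\kappa_2\le\kappa$.

For $\|y\|\le1$, the *goal* $y$ is an absorbing state with features $(1-\gamma)y$, and hence successor features $y$. Only goals have nonzero features. Unassigned transition probability goes to the sink.

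**Labels.** Define $\Lambda_0=0$ and $\Lambda_b=2\Lambda_{b-1}+2b^3$. Since $\sum_{b\ge1}b^32^{-b}=26$,
$$\Lambda:=\Lambda_h\le52\cdot2^h.$$
A *label* is an array of bits $\beta_{i,b}$, with $1\le i\le k$ and $1\le b\le h$. It defines an integer vector $\theta$ and threshold vectors $t^1,\dots,t^h$, all in $[0,\Lambda]^k$, by
$$\theta_i=\sum_{j=1}^h\beta_{i,j}(\Lambda_j-\Lambda_{j-1}),\qquad t^b_i=\sum_{j>b}\beta_{i,j}(\Lambda_j-\Lambda_{j-1})+\Lambda_{b-1}+b^3 .$$
The vector $t^b$ depends only on the bits above level $b$. The bits below level $b$ contribute between $0$ and $\Lambda_{b-1}$ to $\theta_i$, and bit $b$ has weight $\Lambda_{b-1}+2b^3$. Therefore
$$\theta_i-t_i^b\ge b^3\ \text{ if }\beta_{i,b}=1,\qquad\theta_i-t^b_i\le-b^3\ \text{ if }\beta_{i,b}=0.\tag{1}$$
In particular, $\theta$ determines its label, and we identify the two.

Let $\mathcal L$ be a maximal set of labels at pairwise Euclidean distance at least $\sqrt k$. An integer vector of Euclidean norm below $\sqrt k$ has $\ell_1$-norm below $k$. There are at most $2^k(\sum_{j\in\mathbb Z}2^{-|j|})^k=6^k$ such vectors. By maximality,
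$$|\mathcal L|\ge(2^h/6)^k.\tag{2}$$
For $\theta\in\mathcal L$, put $\bar w_\theta=(1,\theta/(\Lambda\sqrt k))$ and define the task $w_\theta=\bar w_\theta/\|\bar w_\theta\|$. Note that $\|\bar w_\theta\|\le\sqrt2$.

**Tests.** There is one test for each level $b$ and each setting of all the bits above that level. With $t^b$ its threshold vector, let $v_i=e_i-t_i^be_0/(\Lambda\sqrt k)$. Then $v_i\cdot\bar w_\theta=(\theta_i-t_i^b)/(\Lambda\sqrt k)$.

- A wide test is one state with an action for each $\sigma\in\{\pm1\}^k$, leading to the goal $\frac1{2\sqrt k}\sum_i\sigma_iv_i$.
- A narrow test has $k$ states, one of which is entered uniformly at random. Its $i$th state has two actions, leading to the goals $\pm v_i/2$.

All these goals have norm at most $1$. In either case, the expected successor features of a policy on entering the test are $\frac{\gamma}{2\kappa_1\sqrt k}\sum_i\sigma_iv_i$. Here $\sigma\in[-1,1]^k$ depends only on the policy and the test, and every sign vector is attainable.

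For each $\theta\in\mathcal L$, add a state $x_\theta$ that enters the level-$b$ test agreeing with $\theta$ with probability $1/(2b^2)$. These probabilities sum to less than $1$. Writing $\sigma^b$ for the vector that $\pi$ uses at that test,
$$\psi^\pi(x_\theta)\cdot\bar w_\theta=\frac{\gamma^2}{4\kappa_1k\Lambda}\sum_{b=1}^h\sum_{i=1}^k\frac{\sigma^b_i(\theta_i-t_i^b)}{b^2}.\tag{3}$$
Let $\eta=\gamma^2/(6\kappa_1\Lambda)$. We say that $\pi$ *serves* $\theta$ if $V^\pi_{w_\theta}(x_\theta)>V^*_{w_\theta}(x_\theta)-\eta$.

**Lemma 2.** *A stationary policy serves at most $6^k$ labels.*

*Proof.* Fix the policy. Say that it guesses $\beta_{i,b}=1$ if $\sigma_i^b>0$, and guesses $0$ otherwise. Let $E(\theta)$ be the set of pairs $(i,b)$ that it guesses wrongly for $\theta$, and put $m(\theta)=\sum_{(i,b)\in E(\theta)}b$.

An optimal policy maximises every term of (3) separately. By (1), a wrong guess at $(i,b)$ reduces the double sum by at least $b$. If $m(\theta)\ge k$, the loss for $w_\theta$ is therefore at least $\gamma^2/(4\sqrt2\kappa_1\Lambda)\ge\eta$. So every served label has $m(\theta)<k$.

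The set $E(\theta)$ determines $\theta$. Indeed, the bits above level $b$ identify the level-$b$ test, and hence the policy's guesses there. Correcting these with $E(\theta)$ recovers level $b$, and we proceed from $b=h$ down to $b=1$. The number of served labels is thus at most
$$2^k\sum_{\theta\in\mathcal L}2^{-m(\theta)}\ \le\ 2^k\prod_{b=1}^h(1+2^{-b})^k\ \le\ (2e)^k\ \le\ 6^k.\qquad∎$$

### C.3 Lower Bound in Theorem 5

Fix $\theta\in\mathcal L$. Write $w=w_\theta$ and $\tau=V_w^*(x_\theta)-\eta/2$. Since $V^*_w(x_\theta)\in[0,1]$, we have $|\tau|\le1$.

Choose a polytope $B\subset w^\perp$ that contains the ball of radius $4$ in $w^\perp$, as follows.

- In the narrow case, take a regular simplex of inradius $4$. It has $d$ vertices, each of norm $4k$.
- In the wide case, take the convex hull of a $1/2$-net of the unit sphere of $w^\perp$, scaled by $8$. The net can be chosen with at most $5^k$ points, and the support function of $B$ is at least $7$ in every unit direction of $w^\perp$.

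Let $T$ be the pyramid with base $\tau w+B$ and apex $(\tau-4)w$. Its vertices have norm at most $9\kappa_2$. Consider the compact set
$$C=\{y:\|y\|\le1,\ y\cdot w\le V^*_w(x_\theta)-\eta\}.$$
Each point of $C$ lies at depth between $\eta/2$ and $2$ below the base, and within distance $1$ of the axis. At those depths the cross-section of $T$ contains a ball of radius $2$ around the axis. Hence $C$ lies in the interior of $T$.

Put $\rho=1/(9\kappa_2)$ and add a lock $\ell_\theta$. For each vertex $y$ of $T$, it has an action leading to the goal $\rho y$. One more action $a_\theta$ leads to $x_\theta$ with probability $\rho$. The narrow construction uses at most $d+2$ actions at any state, and the wide construction uses at most $5^k+2\le5^d$.

At $\ell_\theta$, the vertex actions have the vertices of $\gamma\rho T$ as their successor features, and $\psi^\pi(\ell_\theta,a_\theta)=\gamma\rho\,\psi^\pi(x_\theta)$. For task $w_\theta$, a policy that avoids $a_\theta$ loses at least
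$$\frac{\gamma\rho\eta}2\ \ge\ \Delta:=\frac{\gamma^3}{108\,\kappa\Lambda}\tag{4}$$
at $\ell_\theta$.

Suppose that $\Delta>\varepsilon$. Lemma 1, applied to $\gamma\rho T$ and $\gamma\rho C$, shows that a uniform $\varepsilon$-basis $\Pi$ contains a policy serving each $\theta\in\mathcal L$. By (2) and Lemma 2,
$$|\Pi|\ge(2^h/36)^k,\tag{5}$$
and this bound is stable.

We have $\Delta\ge\gamma^3/(5616\,\kappa\,2^h)$. Take the largest $h\ge1$ for which the right-hand side exceeds $\varepsilon$. Then $2^h\ge\gamma^3/(11232\,\kappa\varepsilon)$, and (5) proves the theorem. If there is no such $h$, the claimed bound is at most $1$ for small enough $c$. ∎

### C.4 Lower Bound in Theorem 6

We extend the MDP of Appendix C.3 so that a near-optimal policy for $w_\theta$ must head for $\ell_\theta$.

First we bound the distance between tasks. For distinct $\theta,\theta'\in\mathcal L$, consider the $2\times2$ minors of $(\bar w_\theta,\bar w_{\theta'})$ that involve coordinate $0$. Their squares sum to $\|\theta-\theta'\|^2/(k\Lambda^2)\ge\Lambda^{-2}$. Both vectors have norm at most $\sqrt2$, so the sine of the angle between them is at least $1/(2\Lambda)$. Hence
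$$\|w_\theta-w_{\theta'}\|\ge\frac1{2\Lambda}.\tag{6}$$

Let $\lambda=1/(32\Lambda)$ and $v_\theta=V^*_{w_\theta}(\ell_\theta)\in[0,1]$. The start state is the root of a deterministic binary tree of depth $kh$, with one leaf for each label. Leaves outside $\mathcal L$ lead to the sink. A leaf $\theta\in\mathcal L$ leads to the goal $(1-2\lambda v_\theta)w_\theta$ with probability $1/2$, and to $\ell_\theta$ with probability $\lambda$.

Fix the task $w_\theta$. The optimal value at leaf $\theta$ is $\gamma/2$. By (4), a policy that avoids $a_\theta$ obtains at most $\gamma(1/2-\lambda\Delta)$ there.

Now take another leaf $\theta'\in\mathcal L$, and put $D=\|w_\theta-w_{\theta'}\|$. We have $w_\theta\cdot w_{\theta'}=1-D^2/2$ and $V^*_{w_\theta}(\ell_{\theta'})\le v_{\theta'}+D$. The value at this leaf, divided by $\gamma$, is therefore at most
$$\Big(\frac12-\lambda v_{\theta'}\Big)\Big(1-\frac{D^2}2\Big)+\lambda(v_{\theta'}+D)\ \le\ \frac12-\frac{D^2}8+\lambda D\ \le\ \frac12-\lambda\Delta .$$
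The last step uses $D\ge16\lambda$ and $D\ge\Delta$, both of which follow from (6). Leaves outside $\mathcal L$ have value zero.

So every policy that avoids $a_\theta$ at $\ell_\theta$ loses, from the start state, at least
$$\gamma^{kh+1}\lambda\Delta=\frac{\gamma^{kh+4}}{3456\,\kappa\Lambda^2}.\tag{7}$$

Take the largest $h\ge1$ with $2^{25}\kappa\,4^h\varepsilon\le1$. If there is none, the claim is trivial for small enough $c$. Otherwise $kh+4\le\frac d2\log_2(1/\varepsilon)$, so Bernoulli's inequality and the assumption on $\gamma$ give $\gamma^{kh+4}\ge1/2$. Since $\Lambda\le52\cdot2^h$, the loss (7) exceeds $1/(2^{25}\kappa4^h)\ge\varepsilon$.

Lemmas 1 and 2 now give the stable bound (5) for $\varepsilon$-bases from the start state. Finally, $4^h>2^{-27}/(\kappa\varepsilon)$ by the maximality of $h$. ∎

## D Proofs for Separation and Hardness

### D.1 A Folding Chain

Let $d=2$, fix an integer $F\ge2$, and put $c_i=(\gamma/(2F))^i$. The chain has states $u_i,v_i$ for $0\le i\le n$.

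- State $u_0$ pays $(-1,2)$ and state $v_0$ pays nothing. Both lead to the sink.
- For $i\ge1$, state $u_i$ has two actions, leading to $u_{i-1}$ and $v_{i-1}$.
- For $i\ge1$, state $v_i$ pays $(F-1)c_ie_0$ and moves to $u_{i-1}$ or $v_{i-1}$ with equal probability.

For a deterministic policy $\pi$, let $\sigma_i=1$ if it moves from $u_i$ to $u_{i-1}$, and let $\sigma_i=-1$ otherwise. For $z=(z_0,z_1)$, define $t_i=(\psi^\pi(u_i)-\psi^\pi(v_i))\cdot z/c_i$. The Bellman equations give
$$t_0=2z_1-z_0,\qquad t_i=F\sigma_it_{i-1}-(F-1)z_0.\tag{8}$$
If $z=(1,\theta)$ and $\pi$ is optimal at all states for the task in that direction, then
$$t_0=2\theta-1,\qquad t_i=F|t_{i-1}|-(F-1).\tag{9}$$

### D.2 Proof of Theorem 7

Take $F=2$, and add a start state that chooses between $u_n$ and $v_n$. Including the sink, there are $2n+4$ states. By (9), $t_n$ is the $n$th iterate of $t\mapsto2|t|-1$ at $2\theta-1$. It equals $(-1)^j$ at $\theta=j2^{-n}$, for $0\le j\le2^n$. So the unique optimal first action alternates along these $2^n+1$ tasks.

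At the start state, each of the $2|\Pi|$ pairs $(a,\pi)$ has a score that is affine in $\theta$. Order the pairs by action first. GPI plays the action of the first pair with maximal score. The set of $\theta$ for which a given pair is that first maximiser is an intersection of half-lines, and hence an interval.

If GPI is always optimal, such an interval cannot contain two of the points $j2^{-n}$, since it would then contain two consecutive ones. Hence $2|\Pi|\ge2^n+1$. The claim about coverage sets follows from the GPI theorem. ∎

### D.3 Proof of Theorem 8

Given a graph with vertices $0,\dots,n-1$ and edge set $E$, and an integer $1\le K\le|E|$, it is NP-complete to decide whether some cut has at least $K$ edges (Garey et al., 1976). We build the folding chain with $F=8|E|$ and $\gamma=1/2$.

*Edge states.* Put $\alpha_i=c_n/(4c_i)\le1/4$. For each edge $e=\{i,j\}$ with $i<j$, add states $p_e$ and $q_e$. State $q_e$ moves uniformly to one of $u_i,v_i,u_j,v_j$. State $p_e$ has two actions $\xi_e=\pm1$, which move to these four states with respective probabilities
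$$\tfrac14+\xi_e\alpha_i,\qquad\tfrac14-\xi_e\alpha_i,\qquad\tfrac14-\xi_e\alpha_j,\qquad\tfrac14+\xi_e\alpha_j.$$
It follows that $(\psi^\pi(p_e)-\psi^\pi(q_e))\cdot z=\frac{\gamma c_n}4\xi_e(t_i-t_j)$.

*The start state.* The start state $s_0$ has the following four actions, where $e$ is a uniformly random edge.

| Action | With probability $1/2$ | With probability $1/2$ | Pays |
|---|---|---|---|
| 1 | $u_n$ | $p_e$ | $-\frac{\gamma c_n}4e_0$ |
| 2 | $v_n$ | $p_e$ | $-\frac{\gamma c_n}4e_0$ |
| 3 | $u_n$ or $v_n$, uniformly | $q_e$ | $\frac{\gamma^2c_n(2K-1)}{8\lvert E\rvert}e_0$ |
| 4 | $u_n$ or $v_n$, uniformly | $p_e$ | $0$ |

All numbers have polynomially many bits. For $b=1,2,3$, the differences $(\psi^\pi(s_0,4)-\psi^\pi(s_0,b))\cdot z$ are positive multiples of, respectively,
$$z_0-t_n,\qquad z_0+t_n,\qquad\sum_{e=\{i,j\}}\xi_e(t_i-t_j)-(2K-1)z_0.\tag{10}$$

Let $\Pi$ be a $0$-basis from $s_0$ consisting of deterministic policies. We claim that action 4 is playable at $s_0$ if and only if the graph has a cut with at least $K$ edges.

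*Suppose that such a cut exists.* Encode it by signs $\chi_0,\dots,\chi_{n-1}$. Set $t_n=0$ and, going backwards, $t_{i-1}=\chi_{i-1}(1-(1-t_i)/F)$. By induction, $t_i$ has sign $\chi_i$ and $1-2/F<|t_i|<1$ for all $i<n$. This sequence satisfies (9) with $\theta=(1+t_0)/2\in(0,1)$.

An optimal policy for this task has $\xi_e(t_i-t_j)=|t_i-t_j|$ on every edge. The sum in (10) is therefore at least $K(2-4/F)>2K-1$. All three quantities in (10) are positive, so action 4 is the unique optimal action at $s_0$. It must therefore be playable.

*Suppose that a chord $z$ plays action 4.* Let $\pi\in\Pi$ attain its score. Since ties go to lower-numbered actions, all three quantities in (10) are positive for $\pi$. Hence $z_0>|t_n|$, and we may rescale so that $z_0=1$.

By (8), $\sigma_it_{i-1}=1-(1-t_i)/F$. Since $\sigma_i=\pm1$, backward induction gives $|t_i|\le1$ for all $i$. The third quantity in (10) gives $\sum_{\{i,j\}\in E}|t_i-t_j|>2K-1$. This convex function is maximised over $[-1,1]^n$ at a sign vector, where it equals twice the size of the corresponding cut. So some cut has at least $K$ edges, which proves the claim.

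Given $\Pi$, all successor features can be computed exactly in polynomial time. Action 4 is playable if and only if, for some $\pi\in\Pi$, the linear system
$$\big(\psi^\pi(s_0,4)-\psi^{\pi'}(s_0,b)\big)\cdot z\ge1\qquad(\pi'\in\Pi,\ b\le3)$$
has a solution $z\in\mathbb R^2$. This can be checked in polynomial time. A polynomial-time construction of $\Pi$ would therefore decide the cut problem. ∎
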